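\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathsf 1}

\begin{document}
\begin{frontmatter}
\title{The Worst-Case Number of Updates in Event-Triggered SIS Control with Small Triggering Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the updates made by the distributed event-triggered controller of Hashimoto, Onoue, Ogura and Ushio for susceptible-infected-susceptible (SIS) networks. The network and the control gains are fixed, and the triggering gains are proportional to a small parameter $\eps$. We assume that the infection-rate gains are at most half of the baseline rates and that the continuous-time loop has an endemic equilibrium. If the relative thresholds at this equilibrium take at most $r$ values, then trajectories starting with all components bounded away from zero make $O(\eps^{-r})$ updates in total. Our main result is that this exponent cannot be improved. For every $r\ge2$, we construct a fixed network of $6r-5$ nodes on which the number of updates and the time of the last update are both at least $c\eps^{-r}$, for an open, $\eps$-dependent set of initial states. On the same network, \emph{lowering} the thresholds to a common value reduces the number of updates to $O(\eps^{-1})$.
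\end{abstract}
\end{frontmatter}

\section{Introduction}

Measures against an epidemic are costly to change, so a feedback law should change them rarely. With this aim, Hashimoto, Onoue, Ogura and Ushio \cite{source} introduced an event-triggered controller for the networked SIS model. Subpopulation $i$ holds its inputs until its infected fraction $x_i$ has moved by $\sigma_ix_i+\eta_i$. They gave a sufficient condition for containment and designed the gains by geometric programming. Their suggested cost \cite[Section~5.2]{source} rewards large triggering gains $\sigma_i,\eta_i$ at each node separately, in the expectation that wider thresholds give fewer updates. The number of updates itself was not estimated.

We ask what guarantee on this number can be added to their results. If the triggering gains are of order $\eps$, a trajectory of bounded length causes $O(\eps^{-1})$ updates. One might expect this order whenever the continuous-time loop is monotone and exponentially stable. We show that no fixed power of $\eps^{-1}$ bounds the count for all such networks. There are two results, both for sufficiently small $\eps$ and under Assumption~\ref{as} below (a gain restriction giving monotonicity, and existence of an endemic equilibrium).
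\begin{enumerate}[(i)]
\item If the relative thresholds form $r$ groups of nearly equal values, the total number of updates from any positive initial state is $O(\eps^{-r})$; see Section~\ref{sec:upper}.
\item For every $r\ge2$, this order is attained by a network of $6r-5$ nodes that does not depend on $\eps$, from suitable initial states near the equilibrium. Its gains satisfy the sufficient condition of \cite{source}. Lowering its thresholds to a common value brings the count down to $O(\eps^{-1})$; see Section~\ref{sec:lower}.
\end{enumerate}

Oscillations caused by level-triggered sampling are well known \cite{cervin,beschi}, and it has been remarked that maximizing a triggering parameter need not minimize transmissions \cite{nishida}. Circle maps have been used to describe inter-event times \cite{rajan,gleizer} and hysteretic switching \cite{jeffrey}. In \cite{rajan,gleizer} the circle records the direction of a planar state, whereas here every node has its own circle, which records its held sample. Our global estimate adapts the comparison arguments for monotone SIS models \cite{lajmanovich,ye}. The lower bound borrows two devices from digital circuits, the ring oscillator and the cascade of counters; see \cite{hitron} for a cascade of spiking neurons. The difficulty in our setting is that infection only excites, and that each switching element stops working after $O(\eps^{-1})$ uses and must be restored by the network itself. We know of no earlier result giving the worst-case order of the update count for this controller.

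Section~\ref{sec:model} sets up the problem, and Sections~\ref{sec:upper} and~\ref{sec:lower} give the two bounds. Section~\ref{sec:disc} discusses their consequences and Section~\ref{sec:concl} concludes. The inductive construction is carried out in the appendices.

\textit{(Notation and convention):} $\|\cdot\|$ is the maximum norm and $\one$ is the vector of ones. Vector inequalities and absolute values are entrywise. The closed $\tau$-neighborhood of a set $\mathcal S$ is $\mathcal S^\tau$. A condition for an event to occur refers to left limits at the event time.

\section{System description and problem statement}\label{sec:model}

\subsection{The closed loop}
The closed loop of \cite{source} evolves in $[0,1]^n$ according to
\begin{equation}\label{sis}
\dot x_i=F_i(x,\hat x):=-(\delta_i+k_i\hat x_i)x_i+(1-x_i)\sum_j(\beta_{ji}-l_{ji}\hat x_j)x_j .
\end{equation}
Here $\delta_i>0$ and $\beta_{ji}\ge0$ are the baseline recovery and infection rates, and $k_i>0$ and $l_{ji}\ge0$ are the control gains. Initially $\hat x(0)=x(0)$. Node $i$ makes an \emph{update} (or \emph{event}), resetting $\hat x_i$ to $x_i$, whenever
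\begin{equation}\label{trigger}
|x_i-\hat x_i|=\sigma_ix_i+\eta_i .
\end{equation}
We take $\sigma_i=\eps\bar\sigma_i$ and $\eta_i=\eps\bar\eta_i$ with fixed $\bar\sigma_i,\bar\eta_i>0$. Our subject is the total number $N$ of updates of all nodes on $(0,\infty)$, as $\eps\to0$.

\begin{assumption}\label{as}
We have $l_{ji}\le\beta_{ji}/2$ for all $i,j$, and $F(x^*,x^*)=0$ for some $x^*\in(0,1)^n$.
\end{assumption}

Define the \emph{relative thresholds} $s_i$ and the constant $\zeta_*$ by
\[
s_i=\bar\sigma_i+\bar\eta_i/x_i^*,\qquad \zeta_*=\tfrac14\min_ix_i^* .
\]
A \emph{level} is a set of nodes on which $\min s_i\ge(1-\zeta_*)\max s_i$. The \emph{number of levels} is the least size of a partition of the nodes into levels. It is at most the number of distinct $s_i$.

\subsection{Logarithmic coordinates}
Put
\begin{equation}\label{log}
y_i=\frac1{\operatorname{artanh}\sigma_i}\log\frac{\sigma_ix_i+\eta_i}{\sigma_ix_i^*+\eta_i},\qquad
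\eps_i=\frac{-\log(1-\sigma_i^2)}{2\operatorname{artanh}\sigma_i}=\frac{\sigma_i}2+O(\sigma_i^3),
\end{equation}
and define $z_i$ from $\hat x_i$ in the same way as $y_i$. Condition \eqref{trigger} says that $\sigma_i\hat x_i+\eta_i=(1\mp\sigma_i)(\sigma_ix_i+\eta_i)$. Hence the triggering rule is exactly
\begin{equation}\label{reset}
z_i\leftarrow y_i\quad\text{when}\quad y_i-z_i=\pm1+\eps_i .
\end{equation}
We speak of \emph{up-events} and \emph{down-events} according to the sign. Both kinds increase $z_i$ by $\eps_i$ modulo $1$. For bounded $y_i$,
\begin{equation}\label{lin}
x_i-x_i^*=\eps s_ix_i^*y_i+O(\eps^2).
\end{equation}

\section{Upper bound on the number of updates}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Consider \eqref{sis}, \eqref{trigger} under Assumption~\ref{as}, and let $r$ be the number of levels. For every $a>0$ there is $C$ such that $N\le C\eps^{-r}$ for all $x(0)\in[a,1]^n$ and all sufficiently small $\eps$.
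\end{theorem}

The reason is that the highest active level is confined to a range too short for its samples to complete a turn around a circle. It can therefore update only $O(\eps^{-1})$ times, although each of these updates may restart the lower levels.

\begin{proof}
\emph{Step 1: approach to $x^*$.} The function $\psi_{ji}(u)=(\beta_{ji}-l_{ji}u)u$ is nondecreasing on $[0,1]$, and $\psi_{ji}(u)/u$ is nonincreasing. Put $\Phi_i=\sum_j\psi_{ji}(x_j^*)$, so that
\begin{equation}\label{equil}
(\delta_i+k_ix_i^*)x_i^*=(1-x_i^*)\Phi_i .
\end{equation}
Let $\vartheta_i=x_i/x_i^*$. If $\vartheta_i=\max_j\vartheta_j\ge1$, then $\psi_{ji}(x_j)\le\vartheta_i\psi_{ji}(x_j^*)$ for all $j$. Since $\|x-\hat x\|=O(\eps)$, we get
\[
\dot\vartheta_i\le-k_ix_i^*\vartheta_i(\vartheta_i-1)+O(\eps).
\]
The reverse inequality holds if $\vartheta_i=\min_j\vartheta_j\le1$. Thus $\min_j\vartheta_j\ge\min\{a,1/2\}$ at all times, and for some $c>0$,
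\begin{equation}\label{global}
\|x(t)-x^*\|+\|\dot x(t)\|=O(e^{-ct}+\eps).
\end{equation}
Up to time $t_1=c^{-1}\log(1/\eps)$ the trajectory has length $O(1)$. Each update of node $i$ needs a displacement of at least $\eta_i$, so there are $O(\eps^{-1})$ updates before $t_1$. After $t_1$, the vector $w=(x-x^*)/\eps$ and its derivative are bounded, and there are $O(1)$ updates per unit time.

\emph{Step 2: confinement.} Let $M=\partial F/\partial x$ and $E=-\partial F/\partial\hat x\ge0$ at $(x^*,x^*)$. By \eqref{equil} and Assumption~\ref{as},
\begin{equation}\label{ME}
(Mx^*)_i=-x_i^*\Phi_i<0,\qquad (Ex^*)_i\le2(1-x_i^*)\Phi_i .
\end{equation}
Consider an interval starting at $t_0\ge t_1$ on which only the nodes in a set $U$ update. Obtain $E_U$ from $E$ by setting the columns outside $U$ to zero, and put $J=M-E_U$. Its off-diagonal entries are at least $(1-x_i^*)(\beta_{ji}-2l_{ji}x_j^*)\ge0$, and $Jx^*<0$. Hence $J$ is Hurwitz and $e^{Jt}\ge0$. Moreover, \eqref{ME} gives $E_Ux^*\le(1-2\zeta_*)(-Jx^*)$.

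With $\hat w=(\hat x-x^*)/\eps$, we have on this interval
\[
\dot w=J(w-\tilde w)+E_U(w-\hat w)+O(\eps),
\]
where the bounded constant vector $\tilde w$ accounts for the samples outside $U$. Let $s=\max_{j\in U}s_j$. Since $|w_j-\hat w_j|\le sx_j^*+O(\eps)$ for $j\in U$, variation of constants gives, for some $c'>0$,
\[
|w(t)-\tilde w|\le(1-2\zeta_*)sx^*+O(e^{-c'(t-t_0)}+\eps).
\]
Take $i\in U$ with $s_i\ge(1-\zeta_*)s$. By \eqref{lin}, after a bounded time $y_i$ remains in a fixed interval of length $2-\zeta_*$. So does every new sample $z_i$. By \eqref{reset}, two successive updates add $2\eps_i$ to $z_i$ modulo $2$. Such steps cannot cross a gap of length $\zeta_*$, so node $i$ updates only $O(\eps^{-1})$ times on the whole interval.

\emph{Step 3: induction.} Fix a partition into $r$ levels, and let $U$ be a union of $m$ of them. By Step~2, the level containing the largest $s_j$ in $U$ updates $O(\eps^{-1})$ times. Between these updates only $m-1$ levels are active. By induction on $m$, the interval contains $O(\eps^{-m})$ updates. Taking $m=r$ proves the theorem.
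\end{proof}

\begin{remark}\label{rem:opt}
Estimate \eqref{global} holds for every sampling rule that maintains $|x_i-\hat x_i|\le\sigma_ix_i+\eta_i$. Each update of such a rule changes $\hat x$ by $O(\eps)$. From a fixed positive $x(0)\ne x^*$, every such rule therefore needs $\Omega(\eps^{-1})$ updates, and a single level achieves the best possible order.
\end{remark}

\section{Construction of worst-case networks}\label{sec:lower}

Our main result is that all the restarts allowed in Step~3 can occur, up to constant factors.

\begin{theorem}\label{thm:lower}
Let $r\ge2$ be an integer and $\bar d>0$. There are a strongly connected network with $n=6r-5$ nodes and positive gains $k_i,l_{ji},\bar\sigma_i,\bar\eta_i$ that satisfy Assumption~\ref{as} and have $r$ levels, and there is $c>0$, such that the following hold for all sufficiently small $\eps$.
\begin{enumerate}[(i)]
\item For all $x(0)$ in a nonempty open set within distance $O(\eps)$ of $x^*$, we have $N\ge c\eps^{-r}$, and the last update occurs after time $c\eps^{-r}$.
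\item The sufficient condition of \cite[Theorem~1]{source} holds for the objective that $\one^{\mathsf T}x(t)\le\bar d$ for all large $t$.
\item If each pair $(\sigma_i,\eta_i)$ is multiplied by $(\min_js_j)/s_i\le1$, then (ii) still holds, and $N=O(\eps^{-1})$ for the same initial states.
\end{enumerate}
\end{theorem}

We first build the example in a linear model with the reset rule \eqref{reset}, allowing for small disturbances. We then realize this model as an SIS network.

\subsection{Relay networks and counters}
A \emph{relay network} has parameters $\lambda_i>0$, $h_i\in(0,1)$ and $\rho_i>0$, a nonnegative matrix $A$ with zero diagonal, and a \emph{weight vector} $\nu>0$ with $(A\nu)_i<h_i\nu_i$ for all $i$. For a piecewise continuous input $f$, it evolves by
\begin{equation}\label{relay}
\dot y_i=\lambda_i\Bigl(1-e_i+\frac{c_i-z_i}{h_i}\Bigr),\qquad e=y-z,\qquad c=Ay+f(t),
\end{equation}
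together with \eqref{reset}, starting with $|e_i-\eps_i|<1$. Here $\eps_i\sim\rho_i\eps$ is given by \eqref{log} with $\sigma_i=2\rho_i\eps$. We call $c_i$ the \emph{drive} of node $i$. Equivalently,
\begin{equation}\label{env}
\dot y_i=\frac{\lambda_i}{h_i}\bigl(c_i+h_i-y_i+(1-h_i)e_i\bigr).
\end{equation}
Comparison with a stable positive linear system shows that bounded inputs give bounded trajectories, and that, up to an exponentially decaying term,
\begin{equation}\label{bound}
|y|\le(I-A)^{-1}(\sup|f|+2\cdot\one).
\end{equation}
Translating $y$, $z$ and $c$ by a constant vector $p$ amounts to adding $(I-A)p$ to the input.

A counter is a relay network that can be paused, rewound and run.

\begin{definition}\label{def}
A \emph{counter of order $r$} is a relay network with the following data: an output node $o$; vectors $f^0,f^1,f^2,f^*$; sets $\cH$ (home) and $\cX$ (exit), invariant under integer translations; a set $\cP$ that meets $\cH$; real numbers $\theta,\theta_*$; and positive numbers $\tau,K,\alpha$ and $\gamma\le1/10$. It is in \emph{mode} $m$ when $\|f-f^m\|\le\tau$. For every $B$ there must be $L$ such that, for all small $\eps$, every trajectory with $\|y\|,\|f\|\le B$ has the following properties. Time is measured from the start of the mode.
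\begin{enumerate}
\item[(C1)] \emph{Pause.} If mode $*$ starts with $z\in\cH^\tau$, then at most $L$ events occur in it, and $|y_o-\theta_*|\le\gamma/10$ from time $L$ on.
\item[(C2)] \emph{Rewind.} Suppose that mode $1$ starts with $z\in\cX^\tau$ and lasts at least $K/\eps$, and that mode $2$ starts at most $B$ time units after its end. Then $z\in\cH$ in mode $2$ from time $K/\eps$ on. Also, from any state, $y\in\cP$ in mode $2$ from time $L$ on.
\item[(C3)] \emph{Run.} Suppose that mode $0$ starts with $z\in\cH^\tau$ and $y\in\cP^\tau$. If $y_o(t)\ge\theta$ at a time $t\ge L$ of this mode, then $z(t)\in\cX$ and at least $\alpha\eps^{-r}$ events have occurred in it. If the mode lasts forever, then $y_o\ge\theta+\gamma$ for all large $t$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop}
For every $r\ge1$ there is a counter of order $r$ with $6r-5$ nodes whose weight vector takes at most $r$ values.
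\end{proposition}

The proof is in Appendices~A and~B, and its idea is as follows. Under a constant drive, a node can rest only when $z_i$ lies approximately in $[c_i,c_i+2h_i]$. If $h_i$ is small, the node alternates between up- and down-events until the drift of $z_i$ modulo $1$ reaches this interval. This gives a timer of length about $\eps^{-1}$. If $h_i\approx1/2$, the node acts as an inverting gate, because an up-event makes $y_i$ fall. A ring of three gates repeatedly runs and rewinds a counter of order $r$, until the drift of the gates stops the ring after about $\eps^{-1}$ rounds. The ring is itself rewound by an oscillating node that pushes its gates through a full turn, while the inner counter is paused.

\subsection{Realization as an SIS network}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the counter of Proposition~\ref{prop} and an open ball $\mathcal O$ of radius $\tau$ about a point of $\cP\cap\cH$. Choose $B$ so that $\|y\|,\|f\|\le B-1$ on all trajectories in mode $0$ with $y(0)=z(0)\in\mathcal O$. Increase all off-diagonal entries of $A$ slightly, obtaining $\tilde A$ with $\|\tilde A-A\|B\le\tau/3$ and $(\tilde A\nu)_i<h_i\nu_i$. For $\xi>0$ define
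\begin{align*}
b_{ji}&=\frac{\lambda_i\tilde A_{ij}\nu_j}{(1-\xi)h_i\nu_i}\quad(j\ne i),&
\Sigma_i&=\frac{\lambda_i}\xi\Bigl(1-\frac{(\tilde A\nu)_i}{h_i\nu_i}\Bigr),&
b_{ii}&=\Sigma_i-\sum_{j\ne i}b_{ji},\\
k_i&=\frac{\lambda_i}\xi\Bigl(\frac1{h_i}-1\Bigr),&
\delta_i&=(1-\xi)\Sigma_i-k_i\xi .
\end{align*}
All these numbers are positive for small $\xi$. Put $l_{ji}=l$ and $\beta_{ji}=b_{ji}+l\xi$ with a small $l>0$. Then Assumption~\ref{as} holds with $x^*=\xi\one$. Put $\bar\sigma_i=2\rho_i$ and $\bar\eta_i=\xi(\bar s/\nu_i-\bar\sigma_i)$, with $\bar s$ so large that all $\bar\eta_i>0$. Thus $s_i=\bar s/\nu_i$ takes at most $r$ values.

By \eqref{lin}, on bounded sets of the coordinates \eqref{log}, equation \eqref{sis} becomes
\[
\dot y_i=\lambda_i\Bigl(-y_i-\Bigl(\frac1{h_i}-1\Bigr)z_i+\frac{(\tilde Ay)_i}{h_i}\Bigr)+O(l)+O(\eps).
\]
After translation by $(I-\tilde A)^{-1}(f^0+h)$, this is \eqref{relay} with matrix $A$ and input
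\[
f=f^0+(\tilde A-A)y+O(l)+O(\eps).
\]
Fix $l$ small enough. For small $\eps$, the counter is in mode $0$ as long as $\|y\|\le B$. By the choice of $B$, it stays in this mode forever if $y(0)\in\mathcal O$. Now (C3) gives $N\ge\alpha\eps^{-r}$. Since $\dot y$ is bounded, there are $O(1)$ updates per unit time, and (i) follows. By Theorem~\ref{thm:upper}, the number of levels is exactly $r$.

With Lyapunov parameter $\one$ and slack constant $1$, the condition of \cite[Theorem~1]{source} reads
\[
\max\{\one^{\mathsf T}x:\ x^{\mathsf T}Qx\le(g+\one)^{\mathsf T}x\}\le\bar d .
\]
The matrix $Q$ and the vector $g$ (called $r$ there) are polynomials in the triggering gains. At $\sigma=\eta=0$ they are $Q=\operatorname{diag}(k_i+\sum_jl_{ij})$ and $g_i=\sum_j\beta_{ij}-\delta_i$. As $\xi\to0$, these $g_i$ remain bounded, whereas $k_i$ is of order $1/\xi$. The maximum is therefore $O(\xi)$ for small $\eps$, and (ii) holds if $\xi$ was chosen small enough. The same estimate applies to the gains in (iii). They form one level, so Theorem~\ref{thm:upper} completes the proof.
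\end{proof}

\section{Some discussions on the bounds}\label{sec:disc}

\subsection{On choosing the triggering gains}
By Theorem~\ref{thm:lower}(iii), a cost that always prefers larger triggering gains can prefer a design making $\Theta(\eps^{-r})$ updates to one making $O(\eps^{-1})$, although both are certified. For small gains there is a simple remedy. Given $0<\underline x\le\min_ix_i^*$, impose
\[
\sigma_1=\dots=\sigma_n=\sigma,\qquad \eta_i\le\sigma\underline x^2/4 .
\]
Then $\max_is_i\le(1+\zeta_*)\min_is_i$, so there is one level. Under Assumption~\ref{as}, the count then has the optimal order of Remark~\ref{rem:opt}.

\subsection{On the scope of the lower bound}
In our examples, the inter-event times of each node are bounded below independently of $\eps$. Enforcing a sufficiently small fixed dwell time would leave the trajectories unchanged. The large count comes from the time taken to stop, throughout which the state remains within $O(\eps)$ of $x^*$.

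The networks are specially built. Their rates and thresholds are widely separated, by factors that depend on $r$ but not on $\eps$, and we do not estimate how small $\eps$ must be. We do not claim that their gains are optimal for the geometric programs of \cite{source}, or that typical networks behave in this way.

\section{Conclusions and future works}\label{sec:concl}
Under Assumption~\ref{as} and for small triggering gains, the worst-case exponent of the update count equals the number of threshold levels. Two questions remain open.
\begin{itemize}
\item For $n=6r-5$ nodes, the worst exponent lies between $(n+5)/6$ and $n$. Its exact value as a function of $n$ is unknown.
\item The bad initial states constructed here shrink to $x^*$ with $\eps$. We do not know the order of the count for a uniformly random initial state.
\end{itemize}

\appendix
\section{Behavior of a single node}

In the appendices, trajectories are bounded and $\eps$ is sufficiently small. A \emph{phase} of node $i$ is a real function $\phi_i$ with $\phi_i(0)\equiv z_i(0)\pmod1$ that increases by $\eps_i$ at each event of the node. Thus $z_i-\phi_i$ is always an integer. A \emph{transient} is an initial period whose length is bounded independently of $\eps$. Since $\dot y$ is bounded, each node has a bounded number of events per unit time. In particular, phases change by $o(1)$ during a transient, as $\eps\to0$.

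\begin{lemma}\label{lem}
Consider node $i$ on an interval starting at time $0$, omit its index except in $\eps_i$, and fix $0<\zeta\le1/100$.
\begin{enumerate}[(a)]
\item If $c\le\bar c$, then $D=\bar c+1+\eps_i-y$ satisfies $\dot D\ge-\lambda D/h$. Hence $y\le\bar c+1+\zeta$ after a transient.
\item An up-event requires $z\le c$, and a down-event requires $z\ge c+2h-\eps_i$. Neither $z\le c-\zeta$ nor $z\ge c+2h+\zeta$ can persist without an event for a time $\lambda^{-1}\log(4/\zeta)$.
\item If $c\in[c_-,c_+]$ and $\bar\phi:=\max\{\phi(0),c_+\}\le c_-+2h-\zeta$, then $\phi\le\bar\phi+C\eps_i$, where $C$ depends only on the bounds for $y$ and $c$.
\item If $1/10\le h\le1/2$ and $|c+h-\phi(0)|\le\zeta$, then after a transient there are no events and $|y-\phi(0)|\le20\zeta$.
\item Let $h=1/10$, $|c-\bar c|\le\zeta$ and $\bar c-3/4\le\phi(0)\le\bar c+\zeta$. Then $\phi\le\bar c+2\zeta$. After a transient, $z\in\{\phi,\phi+1\}$ and $\phi\le y\le\phi+1+\eps_i$. Whenever there has been no event for a time $C\lambda^{-1}\log(1/\zeta)$, with $C$ absolute, we have $|\phi-\bar c|\le2\zeta$ and $|y-\bar c-1|\le40\zeta$.
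\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{env} and $e\le1+\eps_i$. Between events,
\begin{equation}\label{edot}
\dot e=\lambda\bigl(1-e+(c-z)/h\bigr).
\end{equation}
An up-event requires $\dot e\ge0$ at $e=1+\eps_i$, and a down-event requires $\dot e\le0$ at $e=-1+\eps_i$. This gives the first sentence of (b), and integrating \eqref{edot} gives the second.

Let $m=z-\phi$. While $c_+<\phi<c_-+2h-\eps_i$, part (b) allows an up-event only if $m\le-1$ and a down-event only if $m\ge1$. Every event then reduces the bounded integer $|m|$, which proves (c). In (d), part (b) forces $m$ to $0$ in bounded time and forbids further events. Then \eqref{edot} gives the estimate.

In (e), the bound on $\phi$ follows from (c). If $m\ge1$, then $z-c-2h\ge0.04$, which forces a down-event. If $m\le-1$, an up-event is forced. No down-event is possible at $m=0$. So $m\in\{0,1\}$ after a transient. By \eqref{edot}, $e$ is attracted to values above $1/2$ when $m=0$ and below $-1$ when $m=1$, which gives the bounds on $y$. On a long interval without events, (b) implies $m=0$ and $\phi\ge\bar c-2\zeta$. Then $|c-z|\le3\zeta$, and \eqref{edot} gives the last estimate.
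\end{proof}

\section{Proof of Proposition~\ref{prop}}

For $r=1$, take one node with $h=1/10$ and $\lambda=\rho=1$. Put $f^m=m/3$ for $m=0,1,2$, and
\begin{gather*}
f^*=\tfrac23-\tfrac1{10},\quad \tau=10^{-4},\quad \theta=\tfrac78,\quad \theta_*=\tfrac23,\quad \alpha=\gamma=\tfrac1{10},\\
\cH=\tfrac23+[-2\tau,2\tau]+\mathbb Z,\qquad \cX=[-\tfrac15,2\tau]+\mathbb Z,\qquad\cP=\mathbb R .
\end{gather*}
Lemma~\ref{lem}(d) gives (C1). In each mode occurring in (C2) and (C3), Lemma~\ref{lem}(e) applies with $\bar c=f^m$. There are $O(\eps^{-1})$ events, so for large $K$ a long interval without events occurs before time $K/\eps$. This gives (C2) and the last assertion of (C3). In mode $0$ the phase starts near $-1/3$, and $y\ge7/8$ requires $\phi\ge-1/8-\eps_i$. This gives the rest of (C3).

Now suppose that a counter of order $r$, called the \emph{inner counter}, is given. Unprimed data refer to it. We construct a counter of order $r+1$ with primed data.

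\subsection{The new network}
Add six nodes: a rewinding node $T$, a timer $W$, a starter $R$, and three \emph{gates} indexed by $j\in\{0,1,2\}$ modulo $3$. Their parameters are
\[
h_T=h_W=\tfrac1{10},\quad h_R=1-\mu,\quad 2h_j=1-\tfrac\mu8,\quad \lambda_W=\rho_R=1,\quad \lambda_j=\lambda,\quad\rho_j=\rho_G .
\]
Write $\eps_G$ for the common value of $\eps_j$, and put $d_j=1-y_j$. Let $\bar f$ be the entrywise maximum of $f^0,f^1,f^2$, and let $g^j=\bar f-f^{j+1}\ge0$. Put
\begin{align*}
(S_0,S_1,S_2)&=(y_o,y_W,y_W),&(S_0^*,S_1^*,S_2^*)&=(\theta_*,1,1),\\
(\theta_0,\theta_1,\theta_2)&=(\theta+\tfrac\gamma2,\ \tfrac12-\tfrac\gamma2,\ 1-\tfrac\gamma4),&(\chi_0,\chi_1,\chi_2)&=(2,0,2).
\end{align*}
The inner counter keeps its matrix $A$. We specify the new couplings and nominal inputs through the drives of the new nodes and the total input $f_{\rm in}$ of the inner counter. In the new mode $0$,
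\begin{equation}\label{mode0}
\begin{gathered}
c_T=-\tfrac1{10},\quad c_R=-h_R,\quad c_W=-\tfrac12d_0,\quad f_{\rm in}=\bar f-\textstyle\sum_jg^jd_j,\\
c_j=\tfrac25y_T+\mu q_j,\qquad q_j:=-d_{j+1}+\tfrac14y_{j+2}+\kappa(S_j-\theta_j)+\chi_jy_R .
\end{gathered}
\end{equation}
In the new mode $2$,
\begin{equation}\label{mode2}
\begin{gathered}
c_T=0,\quad c_R=-h_R-1,\quad c_W=-\tfrac12d_0,\quad f_{\rm in}=f^*-\textstyle\sum_jg^jd_j,\\
c_j=\tfrac25(y_T-1)+\mu\bigl(-d_{j+1}-\tfrac14d_{j+2}+\kappa(S_j-S_j^*)+\chi_j(y_R+1)\bigr).
\end{gathered}
\end{equation}
These expressions have the same nonnegative linear part, which defines $A'$. The new mode $1$ is mode $2$ translated by $1/2$ in the coordinates of $T$ and the gates. In the new mode $*$, the input is $f^*$ at the inner nodes and $-h_i$ at each new node $i$. The tolerance is $\tau'=\mu^4$, so the actual drives and $f_{\rm in}$ differ from these expressions by at most $\mu^4$.

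Give $W$ a weight already taken by $\nu$, and give $T$, $R$ and the gates one common small weight. If this weight is small enough, the weight inequalities hold at $W$ and at the inner nodes. They hold at the gates for small $\mu$, since $2/5<h_j$, and trivially at $T$ and $R$. Thus at most one new value is used.

By \eqref{bound}, there is $B_0\ge2$, depending only on the inner counter, such that $\|y\|,\|f_{\rm in}\|\le B_0$ in every new mode after a transient, for $\kappa\le1$ and small $\mu$. Let $L$ be the inner constant for $B_0$, enlarged to cover the transient of $W$ in Lemma~\ref{lem}(e) with $\zeta=1/100$.

The parameters are chosen in this order:
\[
\rho_W\text{ small},\ \ \lambda\text{ large},\ \ \kappa\text{ small},\ \ \mu\text{ small},\ \ \lambda_T,\lambda_R\text{ small},\ \ \rho_T\text{ large},\ \ \rho_G,\ \ K'\text{ large}.
\]
We take $\rho_W$ so small that, under the bound $B_0$, advancing $\phi_W$ by $1/4$ takes longer than $2K/\eps$. We require $\kappa$, $\kappa|S_j-\theta_j|$ and $\kappa|S_j-S_j^*|$ to be at most $1/100$ under this bound, and we set $\rho_G=10\rho_T/\mu^2$. The other requirements appear below. From now on, $C$ denotes constants depending only on the inner counter. Constants in $O(\cdot)$ may also depend on $\rho_W,\lambda,\kappa$, but not on $\mu$ or later choices.

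Define the \emph{wear} of gate $j$ as $\omega_j=\phi_j/(\mu\kappa)$. With $z_{\rm in}$ denoting the inner samples, the new sets are given by the following conditions, for some choice of phases:
\begin{align*}
\cH':&\quad|\phi_T|\le\mu^3,\quad|\omega_0|\le\gamma/8,\quad|\omega_1|,|\omega_2|,|\phi_W|\le\mu^{1/2},\quad z_{\rm in}\in\cH^{\tau/2};\\
\cX':&\quad|\phi_T|\le2\mu^3,\quad\max_j|\omega_j|\le1,\quad-\tfrac15\le\phi_W\le\mu^{3/4},\quad z_{\rm in}\in\cH^{\tau/8};\\
\cP':&\quad\|y\|\le B_0,\quad|y_R+1|\le\tfrac14 .
\end{align*}
Since $\cH'$ is periodic and does not restrict $R$, it meets $\cP'$. The new output is gate $2$, with
\[
\theta'=1+\mu\kappa\gamma/8,\qquad\gamma'=\mu\kappa\gamma/10,\qquad\theta_*'=0 .
\]
Finally, \eqref{env} shows that the starter is almost a linear filter:
\begin{equation}\label{starter}
\dot y_R=(\lambda_R/h_R)\bigl(c_R+h_R-y_R+O(\mu)\bigr).
\end{equation}

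\subsection{Verification of (C1)}
Each assertion here holds after a further transient. By Lemma~\ref{lem}(d), $T$ has no events and $y_T=O(\mu^3)$. By \eqref{starter}, $y_R=O(\mu)$, so $R$ has at most one more event. Since $c_j+h_j=O(\mu)$, Lemma~\ref{lem}(d) shows that the gates have no events and $y_j=O(\mu)$. Hence the inner counter is in mode $*$ with $z_{\rm in}\in\cH^\tau$, and it has at most $L$ more events. By Lemma~\ref{lem}(d), $W$ has no events and $y_W=O(\mu^{1/2})$. Now both $\phi_2$ and $c_2+h_2$ are $O(\mu^{3/2})$. One more application of Lemma~\ref{lem}(d) gives $|y_2|=O(\mu^{3/2})\le\gamma'/10$.

\subsection{Verification of (C2)}
The assertion about $\cP'$ follows from \eqref{starter} and the choice of $B_0$. For the rest, we prove the following claim.

\emph{Suppose that mode $2$ starts with $\phi_T=-1/2+O(\mu^3)$, $\phi_j=-1/2+O(\mu)$, $-1/4\le\phi_W\le O(\mu^{3/4})$ and $z_{\rm in}\in\cH^{\tau/3}$. Then the inner phases advance by at most $\tau/8$ in this mode, and from time $K'/\eps$ on the phases of $T$, $W$ and the gates satisfy the conditions of $\cH'$.}

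Applying the claim to mode $1$ in translated coordinates, and then to mode $2$, proves (C2), because phases change by $o(1)$ in the gap. In proving it we discard an initial transient.

\emph{Step 1: rough upper bounds.} Lemma~\ref{lem}(e) applies to $T$, so $\phi_T\le2\mu^4$ and $-3/5-O(\mu)\le c_j\le O(\mu)$. Lemma~\ref{lem}(c) gives $\phi_j\le O(\mu)$. Thus $T$ has at most $1/\eps_T$ events and each gate has at most $1/\eps_G$. Lemma~\ref{lem}(a) gives $d_j\ge-O(\mu)$ and then $y_W\le1+O(\mu)$. Hence
\begin{equation}\label{cupper}
c_j\le\mu\bigl(-d_{j+1}-\tfrac14d_{j+2}+\kappa(S_j-S_j^*)+O(\mu)\bigr)\le\mu/50 .
\end{equation}

\emph{Step 2: $T$ pushes the gates forward.} While $\phi_T$ crosses an interval of length $\mu^2$, the choice of $\rho_G$ guarantees two consecutive events of $T$ with no gate event between them. In between, $y_T$ travels from one end of $[\phi_T,\phi_T+1]$ to the other, up to $\eps_T$, at speed at most $20\lambda_T$. For small $\lambda_T$, it stays within $\mu^2$ of each end for as long as we wish. Lemma~\ref{lem}(b), applied at both ends, gives
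\begin{equation}\label{push}
\tfrac25\phi_T-O(\mu)\le z_j\le\tfrac25\phi_T+\tfrac35+O(\mu).
\end{equation}
Use this first with $\phi_T\in[-\frac12+\mu^2,-\frac12+2\mu^2]$. Since $\phi_j+1\ge1/2-O(\mu)$, it forces $z_j=\phi_j\ge-1/5-O(\mu)$. Use it next with $\phi_T\in[-2\mu^2,-\mu^2]$. Now $\phi_j+1\ge4/5-O(\mu)$, so $z_j=\phi_j=O(\mu)$. During the stay of $y_T$ near its upper end, all three $y_j$ therefore approach $1+O(\mu)$, and $c_j\ge-\mu/100-O(\mu^2)$. By Lemma~\ref{lem}(b),
\begin{equation}\label{coarse}
\phi_j\ge-\mu/50\quad\text{once }\phi_T>-\mu^2 .
\end{equation}

\emph{Step 3: the inner counter hardly moves.} Call a time \emph{calm} if $T$ and the gates have had no event in the preceding $L_1$ time units, where $L_1$ is large and independent of $\rho_T,\rho_G$. Well before the end of such a period, Lemma~\ref{lem}(e) gives $\phi_T\ge-2\mu^4$ and $y_T=1+O(\mu^4)$, so $c_j=O(\mu)$. By \eqref{cupper} and \eqref{coarse},
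\[
\phi_j+1-c_j-2h_j\ge\mu/8-\mu/25>0 .
\]
Lemma~\ref{lem}(b) thus forces $z_j=\phi_j$. At calm times we therefore have $d_j=O(\mu)$ and $c_W=O(\mu)$, and the inner counter is in mode $*$.

The other times are covered by at most $2/\eps_T$ intervals of length $L_1$. On each calm interval between them, the inner counter has at most $L$ events by (C1), provided $z_{\rm in}\in\cH^\tau$. So it has at most $C_1/\eps_T$ events in total, with $C_1$ independent of $\rho_T$. For large $\rho_T$ its phases advance by at most $\tau/8$, which also preserves the proviso.

Similarly, by Lemma~\ref{lem}(c), once $\phi_W$ exceeds the bound $O(\mu)$ for $c_W$ at calm times, it grows by at most $C\eps_W$ on each calm interval, as long as $\phi_W\le1/10$. Its growth on the other intervals is bounded through the event rate. For large $\rho_T$ these increments add up to at most $\mu$. Hence $\phi_W\le O(\mu^{3/4})$ throughout.

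\emph{Step 4: precise upper bounds.} Suppose that gate $0$ has an up-event at time $t$ from $z_0\ge0$. Then $d_0\le0$ and $c_0\ge0$, so \eqref{cupper} gives $d_1,d_2\le C\kappa$. Integrating Lemma~\ref{lem}(a) backwards, with $\bar c=\mu/50$, gives $|d_j|\le C\kappa e^{3\lambda L}$ on $[t-L,t]$ for all $j$. For small $\kappa$, the inner counter is in mode $*$ on this interval. Then (C1) gives $S_0-S_0^*\le\gamma/10$ at time $t$. For $j=1,2$, Step~1 gives $S_j-S_j^*\le O(\mu)$ at all times.

By \eqref{cupper}, gate $j$ can thus have an up-event from $z_j\ge\phi_j$ only if its wear satisfies
\begin{equation}\label{fine}
\omega_0\le\gamma/10+O(\mu)\quad(j=0),\qquad\omega_j\le O(\mu)\quad(j=1,2).
\end{equation}
By Step~1, it cannot have a down-event from $z_j\le\phi_j$. Once \eqref{fine} fails, every event reduces $|z_j-\phi_j|$. So \eqref{fine} holds throughout, up to $o(1)$.

\emph{Step 5: precise lower bounds.} The phases of $T$, $W$ and the gates are bounded, so their total number of events is at most a constant times $\eps^{-1}$. For large $K'$, an interval of any prescribed length without such events occurs before time $K'/\eps$. Late in this interval, Step~3, Lemma~\ref{lem}(e) and (C1) give
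\[
|\phi_T|\le2\mu^4,\quad d_j=O(\mu),\quad|\phi_W|+|y_W-1|=O(\mu^{3/4}),\quad y_o\ge\theta_*-\gamma/10 .
\]
Since the gates have no events, \eqref{mode2} and Lemma~\ref{lem}(b) yield $\omega_0\ge-\gamma/10-O(\mu)$ and $\omega_1,\omega_2\ge-O(\mu^{3/4})$. Phases never decrease, so these lower bounds persist. Together with Steps~1, 3 and~4, this proves the claim.

\subsection{Verification of (C3)}
\emph{Step 1: switching rules.} By \eqref{starter}, $y_R$ rises from near $-1$ towards $O(\mu)$ and always satisfies $-2\le y_R\le O(\mu)$. Treating it as a bounded input, we see that the transients of the other nodes have lengths independent of $\lambda_R$. After these, $T$ has no events, $|\phi_T|\le2\mu^3$ and $y_T=O(\mu^3)$. Thus $|c_j|\le C\mu$.

We argue as long as all $|\omega_j|\le1$; Step~5 shows that this never fails. By Lemma~\ref{lem}(b), after a transient each gate is either \emph{on} ($z_j=\phi_j$) or \emph{off} ($z_j=\phi_j+1$). By \eqref{relay},
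\begin{equation}\label{gate}
|\dot y_j-\lambda(1-y_j)|\le C\lambda\mu\ \text{ if on},\qquad|\dot y_j+\lambda y_j|\le C\lambda\mu\ \text{ if off}.
\end{equation}
After a further transient, $-C\mu\le y_j\le1+C\mu$ and $y_W\le1+O(\mu)$. Lemma~\ref{lem}(b) gives the following rules.
\begin{enumerate}
\item[(G1)] Gate $j$ turns off only if $y_j=1+O(\mu)$ and $q_j\ge\kappa\omega_j-\mu$. It does so within time $O(\log(1/\mu))$ if $q_j\ge\kappa\omega_j+\mu$ persists.
\item[(G2)] Gate $j$ turns on only if $y_j=O(\mu)$ and $q_j\le1/6$. It does so within time $O(\log(1/\mu))$ if $q_j\le0$ persists, and within time $C/\lambda$ if also $|y_j|\le C\mu$ at the start.
\end{enumerate}
For the last assertion, note that an off gate with $q_j\le0$ has $\dot y_j\le-\lambda\mu/5$. We say that the ring is in \emph{state $j$} from the time gate $j-1$ turns off until gate $j$ turns off. Its \emph{pattern} is $y_j=y_{j+1}=1$, $y_{j-1}=0$. At this pattern $f_{\rm in}=f^j$, and $c_W$ equals $\bar c_j$, where $\bar c_1=-1/2$ and $\bar c_0=\bar c_2=0$.

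\emph{Step 2: the first state.} While $y_R\le-1/2$, we have $q_0,q_2<-1/2$, so gates $0$ and $2$ turn on and stay on. Then $q_1\ge1/5$, so gate $1$ turns off and stays off. Choose $\lambda_R$ so small that, before $y_R$ reaches $-1/2$, the gates have been within $C\mu$ of the pattern of state $2$ for a time $L$. From then on $y_{\rm in}\in\cP$ by (C2), and the next gate to switch can only be gate $2$.

In this first state $W$ has $O(\mu^{1/2}/\eps)$ events. Within time $O(\mu^{1/2}\log(1/\mu)/\eps)$ there is therefore an interval without events of $W$, on which $y_R=O(\mu)$, that is long enough to apply Lemma~\ref{lem}(e) and then (G1). They give $q_2=\kappa\gamma/4+O(\mu^{1/2})$ and force gate $2$ to turn off. The inner phases have moved by $O(\mu^{1/2}\log(1/\mu))$, so $z_{\rm in}\in\cH^{3\tau/4}$ at the end of the state. By (G1), $2y_R\ge-1/50-O(\mu)$ at that time. Afterwards, the last two terms of each $q_j$ in \eqref{mode0} have total size at most $1/25$.

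\emph{Step 3: a change of state.} Suppose that gate $j-1$ turns off at time $0$, with the gates within $C\mu$ of the pattern of state $j-1$. Consider times before gate $j$ turns off. While gate $j-1$ is off,
\[
y_j=1+O(\mu),\qquad y_{j-1}=e^{-\lambda t}+O(\mu),\qquad d_{j+1}\ge e^{-\lambda t}-O(\mu).
\]
Consequently,
\begin{equation}\label{next}
y_{j+1}\le\tfrac23\ \text{ for }t\le1/\lambda,\qquad q_{j+1}\le-\tfrac14\ \text{ for }t\ge1/\lambda .
\end{equation}
So gate $j+1$ turns on by time $C/\lambda$ and stays on. Then $q_{j-1}\ge1/5$ before $y_{j-1}$ has fallen to $O(\mu)$, so gate $j-1$ stays off. The gates are thus within $Ce^{-\lambda t}+C\mu$ of the pattern of state $j$.

From a time $\ell=C/\lambda$ on, the inner counter is in mode $j$ and $|c_W-\bar c_j|\le1/100$. After a transient, $c_W=\bar c_j+O(\mu)$. Choose $\lambda$ so large that $\ell\le1$ and $y_{\rm in}$ moves by less than $\tau$ in time $\ell$. We also have
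\begin{equation}\label{ripe}
q_j\le-\tfrac34e^{-\lambda t}+\kappa(S_j-\theta_j)+O(\mu).
\end{equation}
Call a time in state $j$ \emph{ready} if $q_j\ge-\kappa\gamma/4$. Since $\omega_j\ge-\gamma/7$, the state can end only at a ready time. For small $\kappa$, \eqref{ripe} shows that every ready time satisfies
\begin{equation}\label{ready}
t\ge1+L,\qquad S_j\ge\theta_j-\gamma/3 .
\end{equation}

\emph{Step 4: a round.} We follow states $0,1,2$ in turn. In state $0$, the inner mode $0$ starts with $z_{\rm in}\in\cH^\tau$ and $y_{\rm in}\in\cP^\tau$. If the state ends, then $y_o\ge\theta$ by \eqref{ready}. By (C3), at least $\alpha\eps^{-r}$ events have occurred and $z_{\rm in}\in\cX$. By Lemma~\ref{lem}(c), $\phi_W$ remains in $[-\gamma,O(\mu^{1/2})]$.

In state $j=1,2$, choose the phase of $W$ to start in $\bar c_j-\frac12+[-\gamma,O(\mu^{1/2})]$. By Lemma~\ref{lem}(e) and \eqref{ready}, from the first ready time until the end of the state,
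\begin{equation}\label{timer}
\bar c_j-\gamma\le\phi_W\le\bar c_j+O(\mu).
\end{equation}
This phase has advanced by more than $1/4$, so the inner mode $j$ has lasted at least $K/\eps$. The inner mode $1$ starts with $z_{\rm in}\in\cX^\tau$. Hence (C2) gives $z_{\rm in}\in\cH$ and $y_{\rm in}\in\cP$ from the first ready time of state $2$ until its end. Each of the three states lasts a time tending to infinity as $\eps\to0$, so the gates end it within $C\mu$ of its pattern. By induction, Steps~3 and~4 apply to every round.

\emph{Step 5: the ring stops in state $2$.} By (G1), \eqref{ripe} and $y_W\le1+O(\mu)$, gate $2$ can turn off only if $\omega_2\le\gamma/4+O(\mu)$. Each round gives every gate two events. There are thus finitely many rounds, and throughout,
\[
\omega_2\le\gamma/4+O(\mu),\qquad\omega_0,\omega_1\le3\gamma/8+O(\mu^{1/2}).
\]
This justifies the assumption in Step~1. If state $j=0$ or $j=1$ lasted forever, then (C3) or Lemma~\ref{lem}(e), respectively, would eventually give $q_j\ge\kappa\gamma/2-O(\mu)$, contradicting (G1).

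If the new mode $0$ lasts forever, the ring therefore ends in state $2$, and by Step~2 this is not the first state. Eventually $y_W=1+O(\mu)$ and $q_2=\kappa\gamma/4+O(\mu)$. Since gate $2$ stays on, (G1) gives $\omega_2=\gamma/4+O(\mu)$. By \eqref{relay}, for all large times,
\[
y_2=1+\mu\kappa\gamma/4+O(\mu^2)\ge\theta'+\gamma' .
\]

\emph{Step 6: the output cannot rise early.} Suppose that $y_2(t)\ge\theta'$ after the initial transient. The triggering rule and \eqref{gate} give $y_2\le1+\phi_2+\eps_G$, so $\omega_2\ge\gamma/9$. At least $\mu\kappa\gamma/(30\eps_G)$ rounds have therefore been completed. By Step~4, they contain at least $\alpha'\eps^{-(r+1)}$ events, for a fixed $\alpha'>0$.

It remains to show that $z(t)\in\cX'$. By \eqref{gate}, either gate $2$ is on at time $t$, or it turned off less than $1/\lambda$ earlier with $y_2\ge\theta'$. Let $t_0\le t$ be the first time in this on-period at which $y_2=\theta'$. Then $\dot y_2\ge0$ and $\phi_2>0$ at $t_0$, so \eqref{relay} gives $c_2>0$ and hence $q_2\ge-\mu$. By \eqref{next}, $t_0$ does not lie in state $1$. It is therefore a ready time of state $2$. From $t_0$ until the end of that state, \eqref{timer} holds and $z_{\rm in}\in\cH$. In a further time $1/\lambda$, phases change by $o(1)$. Hence $z(t)\in\cX'$.

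This proves (C3) and completes the induction. \qed

\end{document}
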